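# Classical Verification of Quantum Advantage from Minimal Assumptions, against Uniform Provers of Known Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Known efficient tests of quantum advantage rely on structured assumptions or idealized models. Under the weakest assumptions, only inefficient tests are known. Cavalar, Goldin, Gray, Hiroka and Morimae studied a model in which the verifier knows a bound $t$ on the running time of a uniform classical cheater, and may itself run longer than $t$. In that model they verify sampling-based advantage with a quantum verifier, provided that one-way puzzles do not exist.

We construct classical verifiers in the same model. The honest quantum prover runs in a fixed polynomial time independent of $t$, and the soundness error is $1/n$.

- If one-way functions exist, there is a public-coin proof of quantumness with classical verification time $t\cdot\mathrm{poly}(n)$.
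- If infinitely-often one-way functions do not exist, every quantum advantage sampler can be converted into another sampler whose advantage is verified from its output alone, in classical time $\mathrm{poly}(n,t)$.
- With no cryptographic assumption, the same conversion works for a verifier with an $\mathbf{NP}$ oracle, provided the original sampler is hard even for classical samplers with an $\mathbf{NP}$ oracle.
- For the infinitely-often versions of both notions, classically verifiable quantum advantage exists in this model if and only if some efficient quantum protocol with classical messages cannot be simulated by an efficient classical prover.

## 1 Introduction

A central problem in the study of quantum advantage is verification. Can a classical observer efficiently confirm that a device has done something no efficient classical device could do?

Efficiently verifiable proofs of quantumness are known from trapdoor assumptions [BCM+21, KCVY22, MY23] and in the random oracle model [YZ24], among other settings. Quantum advantage itself needs much less. It follows from one-way functions (OWFs) [MY24], and Morimae, Shirakawa and Yamakawa characterized exactly when it exists [MSY25]. The verifiers in these two works are inefficient.

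**Verifiers that know the cheater's running time.** Cavalar, Goldin, Gray, Hiroka and Morimae [CGGHM25] considered an intermediate model. The cheater is a uniform classical machine with a known polynomial time bound $t$, and the verifier's polynomial running time may depend on $t$. The quantum device is much faster than both. Sampling experiments have the same shape, since checking them takes a large classical computation.

They showed that strong sampling-based advantage is efficiently verifiable in this model. However, their verifier is quantum, and they assume that one-way puzzles do not exist, which rules out much of quantum cryptography. This leaves the following question.

*Under what assumptions can quantum advantage be verified classically, in time polynomial in the running time of the cheater?*

### 1.1 Our Contributions

We show that, in the infinitely-often setting, the existence of quantum advantage is the only assumption needed.

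**The model.** In a *time-aware proof of quantumness* (TA-PoQ), a quantum polynomial-time (QPT) prover interacts with a probabilistic polynomial-time (PPT) verifier. Neither of them receives $t$. A classical algorithm $\mathsf{Ver}$ then reads the transcript and $t$, and decides in time $\mathrm{poly}(n,t)$.

For every polynomial $t$, the honest prover must be accepted with overwhelming probability. Every uniform classical prover running in time $t$ must be accepted with probability at most $1/n$. A single protocol therefore defeats all polynomial time bounds. See Definition 3.2.

**Verification from one-way functions.**

**Theorem 1.1.** *If classically secure OWFs exist, then there is a public-coin TA-PoQ in which $\mathsf{Ver}$ runs in time $t\cdot\mathrm{poly}(n)$.*

The function is arbitrary. It needs no trapdoor, no regularity and no more than polynomial security. The cost of verification exceeds the cheater's budget by only a fixed polynomial factor.

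**Verification of sampling-based advantage.** A quantum advantage sampler (QAS) is a QPT sampler at a fixed inverse-polynomial statistical distance from every PPT sampler [MSY25]. Given a QAS $\mathcal Q$, we define a sampler $\mathcal Q^*$ that makes randomized measurements of the intermediate states of the circuit of $\mathcal Q$.

**Theorem 1.2.** *Suppose that infinitely-often OWFs do not exist. For every QAS $\mathcal Q$, sending one output of $\mathcal Q^*$ is a non-interactive TA-PoQ.*

Corollary 1.6 of [CGGHM25] obtains a non-interactive protocol with a quantum verifier when both infinitely-often OWFs and infinitely-often one-way puzzles are absent. Theorem 1.2 drops the second hypothesis and makes the verifier classical. It also handles inverse-polynomial distance, where their Theorem 1.4 needs distance $1-\mathsf{negl}(n)$. In exchange, we modify the sampler, and our soundness error is $1/n$ rather than negligible.

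[CGGHM25] also ask whether every high-entropy QPT-samplable distribution is indistinguishable, by PPT algorithms, from a PPT-samplable one. The sampler $\mathcal Q^*$ has entropy at least $n$. So if a QAS exists and infinitely-often OWFs do not, the answer is no.

The same proof gives a statement that holds whether or not OWFs exist.

**Theorem 1.3.** *Let $\mathcal Q$ be a QAS even against PPT samplers with an $\mathbf{NP}$ oracle. Then sending one output of $\mathcal Q^*$ is a non-interactive TA-PoQ in which $\mathsf{Ver}$ has an $\mathbf{NP}$ oracle. Cheating provers have no oracle.*

The verifier of [CGGHM25] for general quantum distributions uses a $\mathbf{PP}$ oracle. It certifies closeness to a distribution, while ours certifies only quantum advantage.

**The minimal assumption.** An interactive QAS (Int-QAS) is an efficient quantum protocol with classical messages whose transcript no PPT prover can reproduce [MSY25]. Every QAS is one, and so is every proof of quantumness, even with an unbounded final decision.

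**Theorem 1.4.** *Infinitely-often TA-PoQs exist if and only if infinitely-often Int-QASs exist.*

### 1.2 Technical Overview

Suppose that cheating on instances of size $m$ took time $2^{\Omega(m)}$ and checking took time $2^{O(m)}$. We could then choose $m=\Theta(\log t)$. Our assumptions give only superpolynomial hardness, so brute force may be infeasible at every size where cheating is hard. Both of our verifiers therefore run the possible cheaters as subroutines, and go one step beyond them.

**Verification from one-way functions.** Following [MY23], the prover runs interactive hashing in superposition and is left holding two preimages. A CHSH-type test then forces a successful classical prover to know both. The difficulty is that the verifier also needs both preimages to score the test.

We restrict the OWF to a random affine subspace of dimension $j$, and call $j$ the level. Let $\mathsf{Ext}$ be the soundness reduction applied to a random time-$t$ program. It inverts at low levels and fails at level $n$. A typical input therefore has a level $j$ at which $\mathsf{Ext}$ first fails. The verifier can still invert there, by guessing one bit and calling $\mathsf{Ext}$ at level $j-1$.

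The verifier scores only those repetitions in which both points are of this kind. The honest prover meets them noticeably often. A cheater who scored well on them would make $\mathsf{Ext}$ succeed on points where, by definition, it fails.

**Verification of sampling-based advantage.** The verifier tries to simulate the circuit gate by gate, keeping a classical circuit that computes the amplitudes. Each gate multiplies the size of this circuit by a constant. After each gate, the verifier compresses the vector back to a fixed size. It uses a dictionary of vectors built from the behavior of time-$t$ cheaters. This behavior can be learned because OWFs do not exist.

The discarded part of the vector is nearly orthogonal to the dictionary. Hence no cheater can produce measurement data showing overlap with it. If the true states also had little overlap with all the discarded parts, the simulation would succeed, because errors only add under orthogonal gates. This is impossible for a QAS, so some discarded part separates the honest prover from all cheaters.

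### 1.3 Related Works

**Verification of distributions.** Our model is taken from [CGGHM25]. A revised version [CGGHHM25] verifies all QPT-samplable distributions with a quantum verifier, again assuming that one-way puzzles do not exist. Chia, Fu, Song and Yao [CFSY23] relate verifiable advantage to cryptography and meta-complexity when the verifier sees the cheater's code.

**Proofs of quantumness.** Morimae and Yamakawa [MY24] construct proofs of quantumness from OWFs with a verifier that queries an $\mathbf{NP}$ oracle. Theorem 1.1 removes the oracle when the time bound is known. Our proof of Theorem 1.4 uses the case split between OWFs and QASs from [MSY25].

Interactive hashing in superposition comes from [MY23], and our final test comes from [KCVY22, BGK+23]. Merkulov and Avidan [MA26] apply interactive hashing to a hashed puzzle, and score the test on an event decided afterwards by an unbounded verifier. What is new in Section 4 is an event that can be decided efficiently and that also supplies the preimages. Lemma 4.2 is a variant of known interactive hashing theorems [NOVY98, HR07].

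**Other techniques.** Looking for objects just beyond the reach of time-$t$ programs is the idea behind computational depth [AFMV06]. Alternating a downward self-reduction with relearning goes back to [IW98]. Section 5 also uses boosting in the style of [TTV09], sampling estimates of inner products [VdN11], and a form of classical shadows [HKP20] analyzed like the sketches of [AMS99].

### 1.4 Open Problems

Our verifiers are slower than the cheaters they exclude. We do not obtain a proof of quantumness from OWFs whose verifier runs in one fixed polynomial time, a problem left open in [MY24].

We also do not know whether Theorem 1.4 holds for the almost-everywhere notions. Finally, does Theorem 1.2 remain true when OWFs exist?

## 2 Preliminaries

### 2.1 Notations

Logarithms are base 2, $\Delta$ is statistical distance, and $\|\cdot\|$ is the Euclidean norm. Inequalities are asserted for sufficiently large $n$. We allow exact uniform sampling from sets whose size is not a power of two, and exact rotations. The usual implementations add exponentially small errors, which our bounds absorb.

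We use two standard facts. For distributions $S,M$ on $\{0,1\}^\ell$,

$$\Delta(S,M)\le\sum_{i=1}^{\ell}\mathbb E_{x\leftarrow S}\,\big|S(1\mid x_{<i})-M(1\mid x_{<i})\big|.\tag{1}$$

For pairs of random variables,

$$\mathbb E_{x\leftarrow X}\,\Delta\big(Y|_{X=x},\,Y'|_{X'=x}\big)\le2\Delta\big((X,Y),(X',Y')\big).\tag{2}$$

### 2.2 Cryptography

**Definition 2.1 (OWFs).** A polynomial-time computable $f$ is a OWF if, for every PPT algorithm and every polynomial $p$, the algorithm inverts $f$ on a uniform $n$-bit input with probability at most $1/p(n)$ for all large $n$. It is an *infinitely-often* OWF if this holds for infinitely many $n$.

**Theorem 2.2 ([GL89]).** *Given oracle access to $G:\{0,1\}^m\to\{\pm1\}$, one can output in time $\mathrm{poly}(m,1/\eta)$ a list that, with probability at least $1/2$, contains every $u$ with $\widehat G(u):=\mathbb E_r[G(r)(-1)^{r\cdot u}]\ge\eta$.*

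**Theorem 2.3 ([IL89], [BGP00]).** *Suppose that infinitely-often OWFs do not exist. For every polynomial-time $F$ and polynomial $p$ there is a PPT algorithm $\mathcal I$ such that, for all large $m$ and $r\leftarrow\{0,1\}^m$,*

$$\Delta\big((r,F(r)),\ (\mathcal I(1^m,F(r)),F(r))\big)\le1/p(m).$$

*If $\mathcal I$ may query an $\mathbf{NP}$ oracle, this holds unconditionally.*

### 2.3 Models of Classical Samplers

A *model* on $\{0,1\}^\ell$ is a classical circuit that maps each prefix to a dyadic probability that the next bit is 1. We identify a model with the distribution it defines. Given any prefix, one can exactly sample the next block of bits and exactly compute its conditional probability.

The following standard consequence of Theorem 2.3 is proved in Appendix A.

**Lemma 2.4.** *Suppose that infinitely-often OWFs do not exist. Let $S(1^n,1^t)$ be a PPT sampler whose output length depends only on $(n,t)$, and let $\epsilon(n)$ be inverse polynomial. There is a PPT algorithm that, on input $(1^n,1^t)$, outputs a model $M$ with $\mathbb E\,\Delta(M,S(1^n,1^t))\le\epsilon(n)$, for all large $n$ and all $t$. If the algorithm and the model may query an $\mathbf{NP}$ oracle, this holds unconditionally.*

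## 3 Definition of Verification of Quantum Advantage

In all protocols, messages are classical and have fixed lengths, and the parties share no entanglement. We write $\langle\mathcal P,\mathcal V\rangle(1^n)$ for the distribution of the transcript.

**Definition 3.1 (QAS and Int-QAS [MSY25]).** A pair $(\mathcal P,\mathcal V)$ of interactive QPT algorithms is an Int-QAS if there is a polynomial $p$ such that every PPT $\mathcal P^*$ satisfies

$$\Delta\big(\langle\mathcal P,\mathcal V\rangle(1^n),\langle\mathcal P^*,\mathcal V\rangle(1^n)\big)>1/p(n)$$

for all large $n$. If the transcript is a single message from $\mathcal P$, then $\mathcal P$ is a QAS. The *infinitely-often* versions require the inequality for infinitely many $n$.

Fix a universal probabilistic interactive machine. A *$t$-bounded prover* is a program of length at most $\log n$, run on input $1^n$ for a total of $t$ steps. Missing message bits are read as zeros. There are fewer than $2n$ such programs. Every PPT prover is $t(n)$-bounded for some polynomial $t$ and all large $n$.

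**Definition 3.2 (TA-PoQ).** A TA-PoQ consists of a QPT prover $\mathcal P(1^n)$, a PPT verifier $\mathcal V(1^n)$, and a PPT algorithm $\mathsf{Ver}(1^n,1^t,\cdot)$ that is applied to the transcript. We require the following.

**Correctness:** For every polynomial $t$ and all large $n$, $\mathsf{Ver}(1^n,1^{t(n)},\cdot)$ accepts $\langle\mathcal P,\mathcal V\rangle(1^n)$ with probability at least $1-2^{-n}$.

**Security:** For all large $n$, all $t$ and all $t$-bounded $\mathcal P^*$, $\mathsf{Ver}(1^n,1^t,\cdot)$ accepts $\langle\mathcal P^*,\mathcal V\rangle(1^n)$ with probability at most $1/n$.

In an *infinitely-often* TA-PoQ, correctness is required for infinitely many $n$, for each polynomial $t$.

## 4 Verification from One-Way Functions

**Theorem 4.1.** *If (infinitely-often) OWFs exist, then there is a public-coin (infinitely-often) TA-PoQ in which $\mathsf{Ver}$ runs in time $t\cdot\mathrm{poly}(n)$.*

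### 4.1 Interactive Hashing

Interactive hashing on $\mathbb F_2^N$ starts with $V_N=\mathbb F_2^N$. For $k=N,\dots,2$, the verifier sends a uniformly random nonconstant affine function $h:V_k\to\mathbb F_2$. The prover replies with a bit $a$, and $V_{k-1}=\{y\in V_k:h(y)=a\}$. The result is $V_1=\{y_0,y_1\}$, ordered lexicographically.

In the round that starts from $V_i$, two distinct points receive the same value with probability $(2^{i-1}-1)/(2^i-1)$. We will use

$$\prod_{i=2}^k\frac{2^{i-1}-1}{2^i-1}=\frac1{2^k-1}.\tag{3}$$

The next lemma is proved in Appendix B.

**Lemma 4.2.** *Let $d\ge2$ be even. There is a $\mathrm{poly}(N)$-time oracle algorithm $\mathsf{Steer}$ with the following property. Given $d$, a deterministic prover strategy as an oracle, and $y\in\mathbb F_2^N$, it either fails or outputs a hashing transcript $\tau$ consistent with the strategy. For every strategy and every set $\mathcal G$ of transcripts,*

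$$\Pr_{\text{real execution}}[\tau\in\mathcal G]\le30\cdot2^{-d/4}+8^d\Pr_{y\leftarrow\mathbb F_2^N,\ \tau\leftarrow\mathsf{Steer}(y)}[\tau\in\mathcal G\text{ and }y\in V_1].$$

### 4.2 Proof of Theorem 4.1

**Notations.** Let $f:\{0,1\}^n\to\{0,1\}^{\ell}$ be the OWF, padded to a fixed output length. Set

$$c=\lceil3\log n\rceil,\quad K=2^c,\quad R=n^{14},\quad\eta=n^{-8},\quad d=32\lceil\log n\rceil,\quad\theta=8^{-d}n^{-10}.$$

An *instance* of level $j\in\{c,\dots,n\}$ is $I=(j,A,b,g)$, where $A\in\mathbb F_2^{n\times j}$, $b\in\mathbb F_2^n$, and $g:\mathbb F_2^\ell\to\mathbb F_2^{j+c}$ is affine. Define

$$F_I(u)=g(f(Au+b))\quad(u\in\mathbb F_2^j),\qquad m_I(y)=|F_I^{-1}(y)|.$$

For $j>c$ and a bit $\beta$, we obtain an instance $I^\beta$ of level $j-1$ as follows. Remove the last column of $A$, add $\beta$ times that column to $b$, and remove the last output bit of $g$. Writing $y^-$ for $y$ without its last bit, we have $F_{I^\beta}(u')=F_I(u',\beta)^-$.

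**Construction.** The parties repeat the following $R$ times in sequence.

1. $\mathcal V$ chooses $j\leftarrow\{c+1,\dots,n\}$ and sends a uniform instance $I$ of level $j$. $\mathcal P$ prepares $2^{-j/2}\sum_u|u\rangle$.
2. They run interactive hashing on $\mathbb F_2^{j+c}$, with result $\{y_0,y_1\}$. $\mathcal P$ answers $h$ by measuring $h(F_I(u))$.
3. $\mathcal V$ sends $r_0,r_1\leftarrow\mathbb F_2^j$. $\mathcal P$ maps $|u\rangle$ to $|u\rangle|r_\beta\cdot u\rangle$, where $F_I(u)=y_\beta$. It measures the first register in the Hadamard basis and sends the outcome $v$.
4. $\mathcal V$ sends a uniform bit $e$. $\mathcal P$ measures $(\mathsf Z+(-1)^e\mathsf X)/\sqrt2$ on the remaining qubit and sends the outcome $o\in\{\pm1\}$.

Consider a deterministic classical prover after step 2. Let $G(r_0,r_1)$ be the product of its answers $o$ to the challenges $e=0$ and $e=1$.

The decision uses two subroutines.

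$\mathsf{Ext}(I,y)$: With probability $1/2$, take a uniform $u\in\mathbb F_2^j$ as the only candidate. Otherwise do the following.

1. Choose a uniform $t$-bounded prover, its random tape, and $i\leftarrow[R]$.
2. Simulate the first $i-1$ repetitions with this prover, send it $I$, and run $\mathsf{Steer}(y)$.
3. If $\mathsf{Steer}$ does not fail, apply Theorem 2.2 to $G$ with threshold $\eta$. Take both halves of every listed string as candidates.

Output a candidate $u$ with $F_I(u)=y$ if there is one, and fail otherwise. Let $\pi(I,y)$ be the success probability.

$\mathsf{Rec}(I,y)$:

1. Run $\mathsf{Ext}(I,y)$ $1/\theta$ times. If any run succeeds, output $\bot$.
2. For each $\beta\in\{0,1\}$, run $\mathsf{Ext}(I^\beta,y^-)$ $1/\theta$ times. If some output $u'$ satisfies $F_I(u',\beta)=y$, output $(u',\beta)$. Otherwise output $\bot$.

$\mathsf{Ver}$: In each repetition, compute $u_0\leftarrow\mathsf{Rec}(I,y_0)$ and $u_1\leftarrow\mathsf{Rec}(I,y_1)$ with independent coins. If either is $\bot$, the score is $Z=0$. Otherwise the repetition is *scored*, and $Z=o\cdot T_e-\frac12$, where

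$$T_e=\begin{cases}(-1)^{r_0\cdot u_0}&\text{if }r_0\cdot u_0=r_1\cdot u_1,\\(-1)^{e+v\cdot(u_0+u_1)}&\text{otherwise.}\end{cases}$$

Accept if the average score is at least $n^{-6}/2$.

$\mathsf{Ver}$ performs $\mathrm{poly}(n)$ simulations of $t$-bounded provers, so it runs in time $t\cdot\mathrm{poly}(n)$.

**Correctness.** Let $\mathsf{Find}(I,y)$ run $\mathsf{Ext}(I,y)$ $n/\theta$ times, and also run $\mathsf{Rec}(I,y)$ if $j>c$. It returns any preimage found.

Consider the following inverter for $f$. On input $z$, choose $j\leftarrow\{c,\dots,n\}$ and a uniform $I$ of level $j$. Run $u'\leftarrow\mathsf{Find}(I,g(z))$ and output $Au'+b$.

For polynomial $t$ this inverter is PPT. Its success probability is therefore at most $1/(2nK^3)$ for all large $n$, or for infinitely many $n$ in the infinitely-often case. Fix such an $n$. We use two claims, which are proved at the end of this part.

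**Claim 4.3.** *For every level $j$, uniform $I$ and $u$, and $y=F_I(u)$,*

$$\Pr[\mathsf{Find}(I,y)\text{ succeeds, and }(m_I(y)\ge2\text{ or }j=n)]\le3/K.$$

**Claim 4.4.** *For $I$ chosen as in the protocol and uniform $u$, $\Pr[\mathsf{Rec}(I,F_I(u))\ne\bot]\ge1/(9n)$.*

Let $\rho_I(y)=\Pr[\mathsf{Rec}(I,y)\neq\bot]$, which is zero when $m_I(y)=0$. Define

$$\kappa_1(I)=2^{-j}\sum_{y:\,m_I(y)=1}\rho_I(y),\qquad\kappa_2(I)=2^{-j}\sum_{y:\,m_I(y)\ge2}m_I(y)\rho_I(y).$$

We have $\kappa_1+\kappa_2\le1$. The claims give $\mathbb E\kappa_2\le3/K$ and $\mathbb E\kappa_1\ge1/(10n)$.

The honest answers in step 2 are distributed as if $u$ had been measured first. By (3), the final pair consists of $y=F_I(u)$ and a uniform $y'\ne y$. Thus the ordered pair $(y,y')$ has probability $m_I(y)/\big(2^j(2^jK-1)\big)$. The remaining state is the uniform superposition over the preimages of the pair.

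Call a scored repetition *clean* if $m_I(y_0)=m_I(y_1)=1$. Summing over ordered pairs gives

$$\Pr[\text{clean}\mid I]\ge\frac{\kappa_1^2-2^{-j}}K,\qquad\Pr[\text{scored but not clean}\mid I]\le\frac{4\kappa_2}K.$$

In a clean repetition, the qubit in step 4 is proportional to

$$|r_0\cdot u_0\rangle+(-1)^{v\cdot(u_0+u_1)}|r_1\cdot u_1\rangle.$$

In both cases of the definition of $T_e$, this gives $\mathbb E[oT_e]=1/\sqrt2$. A clean repetition therefore has mean score greater than $1/5$. Every score is at least $-3/2$, and $2^{-j}\le1/K$. Hence, by Jensen's inequality,

$$\mathbb E Z\ge\frac1{5K}\Big(\frac1{100n^2}-\frac1K\Big)-\frac{18}{K^2}\ge n^{-6}.$$

The repetitions are independent, so Hoeffding's inequality bounds the rejection probability by $\exp(-n^2/8)$.

*Proof of Claim 4.3.* Put $z=f(Au+b)$ and $\lambda=2^{j-n}|f^{-1}(z)|$. The points $Au'+b$, for $u'\in\mathbb F_2^j$, are uniform and pairwise independent. The event in the claim implies one of the following three events.

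1. Some $u'$ has $f(Au'+b)\ne z$ and $F_I(u')=y$. Over the choice of $g$, this has probability at most $2^j2^{-j-c}=1/K$.
2. We have $\lambda<1/K$, and some $u'\ne u$ has $f(Au'+b)=z$. A union bound shows that this has probability at most $1/K$.
3. We have $\lambda\ge1/K$, and $\mathsf{Find}$ returns $u'$ with $f(Au'+b)=z$.

Here we used that $\lambda\ge1$ when $j=n$.

It remains to bound the third event. Let $M=|\{u':f(Au'+b)=z\}|$. Given $z$, the pair $(A,b)$ has density $M/\lambda$ with respect to the uniform distribution. For uniform $(A,b)$, pairwise independence gives $\mathbb E[(M/\lambda)^2]\le1+1/\lambda\le2K$.

Choosing $(A,b)$ uniformly and independently of $z$ is exactly what the inverter does at level $j$. There it succeeds with probability at most $1/(2K^3)$. By Cauchy–Schwarz, the third event has probability at most $\sqrt{2K/(2K^3)}=1/K$. ∎

*Proof of Claim 4.4.* Choose a uniform instance $I_n$ of level $n$ and a uniform $u\in\mathbb F_2^n$. Set $I_{j-1}=I_j^{u_j}$ and $y^{(j)}=F_{I_j}(u_{\le j})$. At every level, $(I_j,u_{\le j})$ is uniform. Write $\pi_j=\pi(I_j,y^{(j)})$.

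If $\pi_j\ge\theta$, then $\mathsf{Find}$ succeeds with probability at least $1-\exp(-n)$. By Claim 4.3, the event

$$\pi_j\ge\theta\quad\text{and}\quad\big(m_{I_j}(y^{(j)})\ge2\text{ or }j=n\big)$$

has probability at most $4/K$. With probability at least $9/10$ it occurs at no level. Assume this.

Then $\pi_n<\theta$, while guessing gives $\pi_c\ge1/(2K)\ge\theta$. So some $j$ satisfies $\pi_{j-1}\ge\theta>\pi_j$, and $u_{\le j-1}$ is the only preimage at level $j-1$.

At level $j$, $\mathsf{Rec}$ passes its first step with probability at least $(1-\theta)^{1/\theta}\ge1/4$. Its second step finds a preimage with probability at least $1/2$. The success probabilities of $\mathsf{Rec}$ at the different levels therefore sum to at least $9/80>1/9$. There are at most $n$ levels. ∎

**Security.** This part does not use the one-wayness of $f$. Fix a $t$-bounded prover, and let

$$H_I=\{y:\pi(I,y)<n\theta\}.$$

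For $y\notin H_I$, we have $\rho_I(y)\le\exp(-n)$.

Condition on the prover's random tape and on all coins of the first $i-1$ repetitions, including those of $\mathsf{Ver}$. Let $E_i$ be the conditional mean of the $i$th score $Z_i$. In repetition $i$ the prover is now deterministic.

Fix also $I$, the hashing transcript, and outputs $u_0,u_1\ne\bot$ of $\mathsf{Rec}$. The challenges $r_0,r_1,e$ are still uniform. Let $W_e$ be the value of $oT_e$ on challenge $e$. Then

$$W_0+W_1\le1+W_0W_1,\qquad W_0W_1=G(r_0,r_1)(-1)^{r_0\cdot u_0+r_1\cdot u_1}.$$

The mean score is therefore at most $\widehat G(u_0,u_1)/2$.

Let $\mathcal G$ be the set of hashing transcripts such that $y_0,y_1\in H_I$ and some preimages $u_0,u_1$ of $y_0,y_1$ satisfy $\widehat G(u_0,u_1)\ge\eta$. We have shown that

$$E_i\le\eta+\exp(-n)+\Pr[\tau\in\mathcal G].$$

Let $s_i$ be the probability on the right-hand side of Lemma 4.2, averaged over $I$. Then

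$$E_i\le\bar E_i:=32n^{-8}+8^ds_i.$$

We now bound $s_i$. With probability at least $1/(4n)$, $\mathsf{Ext}$ takes its second branch and selects this prover. Suppose that $\mathsf{Steer}(y)$ then returns $\tau\in\mathcal G$ with $y\in V_1$. Then $y\in H_I$, and $\mathsf{Ext}$ finds a preimage of $y$ with probability at least $1/2$. So, for uniform $y$,

$$\frac1{8n}\cdot\frac1R\sum_i\mathbb E s_i\le\mathbb E_{I,y}\big[\mathbf 1[y\in H_I]\,\pi(I,y)\big]\le n\theta.$$

The nonnegative variable $\frac1R\sum_i\bar E_i$ thus has mean at most $40n^{-8}$. By Markov's inequality, it reaches $n^{-6}/4$ with probability at most $160n^{-2}$. By Azuma's inequality, $\frac1R\sum_i(Z_i-E_i)$ reaches $n^{-6}/4$ with probability at most $\exp(-n^2/128)$. The acceptance probability is therefore at most $1/n$. ∎

## 5 Verification of Sampling-Based Quantum Advantage

The following theorem contains Theorems 1.2 and 1.3.

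**Theorem 5.1.** *Suppose that infinitely-often OWFs do not exist, and let $\mathcal Q$ be an (infinitely-often) QAS. Then sending one output of the sampler $\mathcal Q^*$ below is an (infinitely-often) TA-PoQ.*

*The assumption on OWFs can be dropped if $\mathsf{Ver}$ has an $\mathbf{NP}$ oracle and $\mathcal Q$ satisfies Definition 3.1 against PPT samplers with an $\mathbf{NP}$ oracle.*

### 5.1 Compression of Vectors

Let $w$ be a distribution on $\{0,1\}^q$ that we can exactly sample and evaluate, with $w(x)\ge2^{-q-1}$ for all $x$. For $k=0,\dots,q+1$, define

$$X_k=\{x:2^{-k-1}<w(x)\le2^{-k}\},\qquad\omega(x)=2^{-k/2}\quad(x\in X_k).$$

Then $w\le\omega^2\le2w$ and $|X_k|\le2^{k+1}$. For $B\ge1$, let

$$\mathcal C=\{\phi\in\mathbb R^{2^q}:\ \|\phi\|\le1,\ |\phi(x)|\le B\omega(x)\text{ for all }x\}.$$

A vector is represented by a circuit that computes its entries. A *dictionary* is a samplable distribution over circuits for vectors $a$ with $|a|\le\omega$ entrywise. The next lemma is proved in Appendix C.

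**Lemma 5.2.** *Suppose that $w$ and a dictionary can be sampled and evaluated in time $T$. There is an algorithm $\mathsf{Compress}$ that takes a circuit for $\xi\in\mathcal C$ and, except with probability $2^{-n}$, outputs a circuit for $\phi\in\mathcal C$ with*

$$\mathbb E_a|\langle a,\xi-\phi\rangle|\le\eta.$$

*The output has size $\mathrm{poly}(n,q,T,B,1/\eta)$, independently of the size of the input circuit. The running time is polynomial in these parameters and the input size.*

### 5.2 Proof of Theorem 5.1

**Notations.** We may assume that $\mathcal Q$ applies real orthogonal gates $G_1,\dots,G_L$, each on at most three qubits, measures in the computational basis, and outputs some of the bits [BV97]. Add $n$ idle qubits in the state $|+\rangle$, and let $q$ be the total number of qubits. The intermediate states $\psi_0,\dots,\psi_L$ are then real unit vectors with $\psi_j(x)^2\le2^{-n}$.

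Let $p$ be the polynomial of Definition 3.1, and let $P$ be a polynomial that is at least $\max(n,p,L+1,q+3)$. We make no attempt to optimize exponents. Set

$$\alpha=P^{-10},\quad B=P^9,\quad\Lambda=P^{480},\quad\eta=\frac1{B\Lambda P^{20}},\quad\epsilon=\Lambda^{-2},\quad R=\Lambda^5.$$

None of these depends on $t$. Vector entries are computed to $10P$ bits of precision, rounding toward zero. We omit the resulting exponentially small errors.

We use four-wise independent functions $h:\{0,1\}^q\to\{0,1\}^k$ and $\sigma:\{0,1\}^q\to\{\pm1\}$. They are obtained by truncating random polynomials of degree at most three over $\mathbb F_{2^{q+1}}$. Their descriptions are uniform strings, and $h(x)$ is $\mathbb F_2$-linear in the description of $h$.

A *$k$-sketch* of a state $\psi$ is produced as follows. Choose $h$ and $\sigma$, and measure $z=h(x)$. Apply the phase $\sigma(x)$, and measure in the Hadamard basis to get $v$. Output $(h,z,\sigma,v)$, in this order.

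Write $s(x)=\sigma(x)(-1)^{v\cdot x}$. With respect to the uniform distribution on $(h,z,\sigma,v)$, the sketch has density

$$2^k\Big(\sum_{u:\,h(u)=z}s(u)\psi(u)\Big)^2.\tag{4}$$

**Construction.**

$\mathcal Q^*(1^n)$: For $i=1,\dots,R$ and $j=0,\dots,L$, output a computational-basis measurement $x_{i,j}$ of $\psi_j$, followed by a $k$-sketch of $\psi_j$ for each $k=0,\dots,q+1$. Each measurement uses a fresh copy. We refer to the sketches by their positions $(i,j,k)$.

Let $\mathcal U$ be the output distribution of a uniformly chosen $t$-bounded prover, parsed in the same format. Let $\mu_0$ be the distribution of $x_{i,j}$ under $\mathcal U$, for uniform $(i,j)$. Let $\mu$ be the equal mixture of $\mu_0$ and the uniform distribution.

The following preprocessing does not look at the prover's message.

$\mathsf{Prep}(1^n,1^t)$:

1. *Models.* Apply Lemma 2.4 with error $\epsilon$ three times, to obtain:
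   - a model $M$ of $\mathcal U$;
   - a model $w_0$ of $\mu_0$;
   - a model $M'$ of $(k,h,h(x),x)$, where $k$ and $h$ are uniform, $x\leftarrow\mu$, and fields are padded to fixed lengths.

   Let $w$ be the equal mixture of $w_0$ and the uniform distribution. It defines $X_k$, $\omega$ and $\mathcal C$.

2. *Lists.* Choose $\Lambda$ random coin strings. Given $(k,h,z)$, use them to draw $\Lambda$ samples from $M'(\cdot\mid k,h,z)$. Let $\mathsf{List}(k,h,z)$ be the set of those samples that lie in $X_k\cap h^{-1}(z)$.

   For a prefix $\rho$ that ends just before a $k$-sketch, let $D_\rho(h,z)$ be $M(h,z\mid\rho)$ divided by the uniform probability of $(h,z)$. Say that an ordered pair $x\ne x'$ is *counted* if $x,x'\in\mathsf{List}(k,h,z)$ and $D_\rho(h,z)\le\Lambda$.

3. *Dictionary.* A vector $a$ is sampled as follows. Choose a uniform position $(i,j,k)$, the prefix $\rho$ before that position according to $M$, a point $x'\leftarrow w$, and a coin string $r$.

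   Set $a(x)=0$ unless $x$ and $x'$ are distinct elements of $X_k$. In that case, use $r$ to sample a uniform $(h,z)$ subject to the linear constraints $h(x)=h(x')=z$, and then to sample $(\sigma,v)\leftarrow M(\cdot\mid\rho,h,z)$. Set

   $$a(x)=\omega(x)\,\frac{D_\rho(h,z)}\Lambda\,\mathbf 1[(x,x')\text{ is counted}]\,s(x)s(x').$$

4. *Simulation.* Let $\xi_0=\psi_0$. For $j=0,\dots,L$, define

   $$A_j=\{x:|\xi_j(x)|>B\omega(x)\},\qquad\bar\xi_j=\xi_j-\xi_j\mathbf 1_{A_j},$$

   $$\phi_j=\mathsf{Compress}(\bar\xi_j),\qquad\chi_j=\bar\xi_j-\phi_j,$$

   and, if $j<L$, $\xi_{j+1}=G_{j+1}\phi_j$.

The dictionary is fixed before step 4, so all the circuits $\phi_j$ obey one polynomial size bound. An entry of $\xi_{j+1}$ needs at most eight entries of $\phi_j$. Hence $\mathsf{Prep}$ runs in time $\mathrm{poly}(n,t)$.

Call a run of $\mathsf{Prep}$ *valid* if all calls to $\mathsf{Compress}$ succeed. This fails with probability at most $P2^{-n}$. In a valid run, $\|\xi_j\|\le1$, $\|\chi_j\|\le2$ and $|\chi_j|\le2B\omega$.

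For the sketch at position $(i,j,k)$, let $\rho$ be the part of the message before it, and define

$$Y_{i,j,k}=2^k\sum_{(x,x')\text{ counted}}s(x)s(x')\chi_j(x)\chi_j(x').$$

Note that $|Y_{i,j,k}|\le4B^2\Lambda^2$.

$\mathsf{Ver}$: Run $\mathsf{Prep}$ independently $2P^2$ times. Accept if, for some run, one of the following tests passes.

- Test $(j)$: at least an $\alpha/2$ fraction of the indices $i$ satisfy $x_{i,j}\in A_j$.
- Test $(j,k)$: $\frac1R\sum_iY_{i,j,k}\ge\alpha/2$.

Both kinds of test average $R$ terms bounded by $4B^2\Lambda^2$. By Azuma's inequality and the choice of $R$, we have the following for any distribution of the message.

$(\ast)$ *Except with probability $\exp(-P)$, the average in a given test is within $\alpha/4$ of the average of the conditional means of its terms, given the preceding parts of the message.*

**Correctness.** Write $\chi_{j,k}=\chi_j\mathbf 1_{X_k}$. Call a run *revealing* if it is valid and

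$$\|\psi_j\mathbf 1_{A_j}\|^2\ge\alpha\ \text{ for some }j,\qquad\text{or}\qquad\langle\psi_j,\chi_{j,k}\rangle^2\ge\alpha\ \text{ for some }(j,k).$$

Say that a run has *good lists* if, for every $k$, $\mathsf{List}(k,h,z)=X_k\cap h^{-1}(z)$ for all but a $\Lambda^{-1/4}$ fraction of the pairs $(h,z)$. We use three claims, proved below.

**Claim 5.3.** *For every polynomial $t$, a run is revealing with probability at least $3/(4P)$ for all large $n$. For an infinitely-often QAS, this holds for infinitely many $n$.*

**Claim 5.4.** *A run has good lists with probability at least $1-1/(8P)$.*

**Claim 5.5.** *Fix a valid run with good lists. Under $\mathcal Q^*$, for every prefix $\rho$,*

$$\mathbb E[Y_{i,j,k}\mid\rho]\ge2\langle\psi_j,\chi_{j,k}\rangle^2-\alpha.$$

By Claims 5.3 and 5.4, a run is revealing and has good lists with probability at least $1/(2P)$. Some run is of this kind except with probability $\exp(-P)$. For that run, some test has all its conditional means at least $\alpha$, either directly or by Claim 5.5. By $(\ast)$, $\mathsf{Ver}$ accepts with probability at least $1-2\exp(-P)\ge1-2^{-n}$.

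*Proof of Claim 5.3.* Orthogonality of the gates gives $\langle\psi_{j+1},\xi_{j+1}\rangle=\langle\psi_j,\phi_j\rangle$. Also $\phi_j=\xi_j-\xi_j\mathbf 1_{A_j}-\sum_k\chi_{j,k}$. Telescoping gives

$$\langle\psi_L,\phi_L\rangle=1-\sum_j\langle\psi_j,\xi_j\mathbf 1_{A_j}\rangle-\sum_{j,k}\langle\psi_j,\chi_{j,k}\rangle.$$

The two sums have at most $P^2$ terms in total. In a valid run that is not revealing, each term has absolute value at most $\sqrt\alpha=P^{-5}$. Then $\langle\psi_L,\phi_L\rangle\ge1-P^{-3}$ and $\|\phi_L\|\le1$. So the distribution $\phi_L(x)^2/\|\phi_L\|^2$ is within distance $\sqrt{2P^{-3}}$ of $\psi_L(x)^2$.

This distribution can be sampled classically. Draw $x\leftarrow w$ and keep it with probability $\phi_L(x)^2/(2B^2w(x))\le1$. Each trial succeeds with probability at least $1/(8B^2)$.

Let $\mathsf{Sim}$ run $\mathsf{Prep}(1^n,1^{t(n)})$, make $8B^2n$ trials, and output the appropriate bits of the first string kept, or zeros if there is none. It is a PPT sampler, and

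$$\Delta(\mathcal Q,\mathsf{Sim})\le\Pr[\text{revealing}]+\sqrt{2P^{-3}}+(P+1)2^{-n}.$$

By Definition 3.1, the left-hand side exceeds $1/P$ for all large $n$, or for infinitely many $n$. ∎

*Proof of Claim 5.4.* Let $S$ be the distribution of $(k,h,h(x),x)$ with $x\leftarrow w$. Then $\mathbb E\,\Delta(S,M')\le2\epsilon$.

Under $S$, given $k$, the pair $(h,z)$ has density $W=2^kw(h^{-1}(z))$ with respect to uniform. For uniform $(h,z)$ we have $\Pr[W>\sqrt\Lambda]\le\Lambda^{-1/2}$. If $W\le\sqrt\Lambda$, every $x\in X_k\cap h^{-1}(z)$ has conditional probability at least $1/(2\sqrt\Lambda)$. Then $\Lambda$ samples from $S(\cdot\mid k,h,z)$ miss one of these points with probability at most $2^q\exp(-\sqrt\Lambda/2)$.

Sampling from $M'$ instead costs $\Lambda$ times the distance between the two conditional distributions. By (2), that distance has mean at most $4\epsilon$ under $S$. Only pairs with $X_k\cap h^{-1}(z)\ne\emptyset$ matter, and these have $W>1/2$. Passing to uniform $(h,z)$ therefore loses a factor of at most 2.

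The fractions of incomplete lists, summed over $k$, thus have expectation at most

$$P\big(\Lambda^{-1/2}+2^q\exp(-\sqrt\Lambda/2)+8\Lambda\epsilon\big)\le2P\Lambda^{-1/2}.$$

Markov's inequality finishes the proof. ∎

*Proof of Claim 5.5.* Write $\psi=\psi_j$ and $\chi=\chi_{j,k}$. The honest sketch is independent of $\rho$, and whether a pair is counted does not depend on $(\sigma,v)$.

For $x\ne x'$, four-wise independence shows that $\mathbb E_\sigma[s(u)s(u')s(x)s(x')]$ is 1 if $\{u,u'\}=\{x,x'\}$ and 0 otherwise. For uniform $(h,z)$, we have $\Pr[h(x)=h(x')=z]=4^{-k}$. Let $\gamma(x,x')$ be the probability, conditioned on this event, that $(x,x')$ is not counted. By (4),

$$\mathbb E[Y_{i,j,k}\mid\rho]=2\sum_{x\ne x'\in X_k}\psi(x)\psi(x')\chi(x)\chi(x')\big(1-\gamma(x,x')\big).$$

Without the terms involving $\gamma$, the right-hand side is

$$2\langle\psi,\chi\rangle^2-2\sum_x\psi(x)^2\chi(x)^2\ge2\langle\psi,\chi\rangle^2-8\cdot2^{-n}.$$

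Call $(h,z)$ *bad* if its list is incomplete or $D_\rho(h,z)>\Lambda$. For uniform $(h,z)$, the mean of $D_\rho$ is 1, so $\Pr[\text{bad}]\le2\Lambda^{-1/4}$.

Let $\nu=|X_k\cap h^{-1}(z)|$. It is a sum of four-wise independent indicators with mean at most 2. Hence $\mathbb E\nu^4\le2+7\cdot2^2+6\cdot2^3+2^4=94$.

Since $\|\psi\|=1$ and $|\chi|\le2B2^{-k/2}$, two applications of Cauchy–Schwarz bound the terms involving $\gamma$ by

$$8B^2\Big(4^{-k}\sum_{x\ne x'\in X_k}\gamma(x,x')\Big)^{1/2}\le8B^2\,\mathbb E[\nu^2\mathbf 1_{\rm bad}]^{1/2}\le8B^2(188\Lambda^{-1/4})^{1/4}\le30P^{-12}.$$

The two errors add up to less than $\alpha$. ∎

**Security.** We first bound the probability that one run of $\mathsf{Prep}$ leads to acceptance when the message is drawn from $\mathcal U$. The run is independent of the message.

Consider test $(j)$ in a valid run. We have $w(A_j)\le\sum_{x\in A_j}\omega(x)^2\le B^{-2}$, and so $\mu_0(A_j)\le2B^{-2}+\Delta(w_0,\mu_0)$. The fraction computed by the test has mean at most $P\mu_0(A_j)$. By Markov's inequality, the probability that the run is valid and the test passes is at most

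$$2P(2B^{-2}+\epsilon)/\alpha\le6P^{-7}.$$

For the tests $(j,k)$, replace $\mathcal U$ by $M$. This costs at most $\epsilon$ in total. Let $a_{x',r}$ be the dictionary vector with position $(i,j,k)$, prefix $\rho$, point $x'$ and coins $r$.

A pair $x\ne x'$ in $X_k$ can be counted only if $h(x)=h(x')=z$, which has uniform probability $4^{-k}$. The definition of the dictionary therefore gives

$$\mathbb E_M\big[\mathbf 1[(x,x')\text{ is counted}]\,s(x)s(x')\mid\rho\big]=4^{-k}\Lambda\,2^{k/2}\,\mathbb E_r\,a_{x',r}(x).$$

Summing over pairs,

$$\mathbb E_M[Y_{i,j,k}\mid\rho]=\Lambda\sum_{x'\in X_k}2^{-k/2}\chi_j(x')\,\mathbb E_r\langle a_{x',r},\chi_j\rangle.$$

On $X_k$ we have $2^{-k/2}|\chi_j(x')|\le4Bw(x')$. Hence

$$\big|\mathbb E_M[Y_{i,j,k}\mid\rho]\big|\le4B\Lambda\ \mathbb E_{x'\leftarrow w,\,r}|\langle a_{x',r},\chi_j\rangle|.$$

The dictionary selects $(j,k)$ with probability at least $P^{-2}$. In a valid run, Lemma 5.2 gives

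$$\frac1R\sum_i\mathbb E_{\rho\leftarrow M}\big|\mathbb E_M[Y_{i,j,k}\mid\rho]\big|\le4B\Lambda P^2\eta=4P^{-18}.$$

By Markov's inequality and $(\ast)$, test $(j,k)$ passes under $M$ with probability at most $16P^{-8}+\exp(-P)$.

Adding up all tests and error terms, one run accepts $\mathcal U$ with probability at most $23P^{-6}$. So $\mathsf{Ver}$ accepts $\mathcal U$ with probability at most $46P^{-4}$. Every $t$-bounded prover has weight at least $1/(2n)$ in $\mathcal U$, and is therefore accepted with probability at most $92nP^{-4}\le1/n$.

**The version with an $\mathbf{NP}$ oracle.** The assumption on OWFs was used only to obtain $M$, $w_0$ and $M'$. All three are models of samplers that use no oracle, so the second part of Lemma 2.4 supplies them. The rest of the proof only samples and evaluates these models. Thus $\mathsf{Ver}$ and $\mathsf{Sim}$ become PPT algorithms with an $\mathbf{NP}$ oracle, and the stronger hypothesis on $\mathcal Q$ gives Claim 5.3. ∎

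## 6 The Minimal Assumption

**Theorem 6.1.** *The following are equivalent.*

1. *Infinitely-often Int-QASs exist.*
2. *Infinitely-often OWFs exist, or infinitely-often QASs exist.*
3. *Infinitely-often TA-PoQs exist.*

*Proof.* **(1) implies (2).** This step follows [MSY25]. Let $(\mathcal P,\mathcal V)$ be an infinitely-often Int-QAS with polynomial $p$. Let $T$ be its transcript distribution, on $\ell$ bits.

Suppose that (2) fails. Since $T$ is QPT-samplable, some PPT sampler is within distance $1/(4\ell p)$ of $T$ for all large $n$. Lemma 2.4 then gives a model $M$ with $\mathbb E\,\Delta(M,T)\le1/(2\ell p)$.

Let $\mathcal P^*$ compute $M$ and draw each of its own bits from $M$, given the transcript so far. The distribution of a bit of $\mathcal V$, given the preceding transcript, does not depend on the prover. By Equations (1) and (2), the resulting transcript is within distance $2\ell\,\mathbb E\,\Delta(M,T)\le1/p$ of $T$ for all large $n$. This is a contradiction.

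**(2) implies (3).** If infinitely-often OWFs exist, apply Theorem 4.1. Otherwise apply Theorem 5.1.

**(3) implies (1).** Every PPT prover is $t(n)$-bounded for some polynomial $t$. For infinitely many $n$, $\mathsf{Ver}(1^n,1^{t(n)},\cdot)$ distinguishes its transcript from the honest one with advantage at least $1-2^{-n}-1/n>1/2$. ∎

## References

[AFMV06] L. Antunes, L. Fortnow, D. van Melkebeek, N. V. Vinodchandran. Computational depth: concept and applications. *Theoretical Computer Science*, 2006.

[AMS99] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[BCM+21] Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, T. Vidick. A cryptographic test of quantumness and certifiable randomness from a single quantum device. *J. ACM*, 2021.

[BGK+23] Z. Brakerski, A. Gheorghiu, G. Kahanamoku-Meyer, E. Porat, T. Vidick. Simple tests of quantumness also certify qubits. *CRYPTO*, 2023.

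[BGP00] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 2000.

[BV97] E. Bernstein, U. Vazirani. Quantum complexity theory. *SIAM J. Computing*, 1997.

[CFSY23] N.-H. Chia, H. Fu, F. Song, P. Yao. A cryptographic perspective on the verifiability of quantum advantage. arXiv:2310.14464.

[CGGHM25] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, T. Morimae. On cryptography and distribution verification, with applications to quantum advantage. ECCC Report 181, 2025.

[CGGHHM25] B. Cavalar, E. Goldin, M. Gray, T. Hiroka, M.-H. Hsieh, T. Morimae. Cryptographic conditions for efficient testing of distributions and quantum states. arXiv:2510.05028.

[GL89] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.

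[HR07] I. Haitner, O. Reingold. A new interactive hashing theorem. *CCC*, 2007.

[IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.

[IW98] R. Impagliazzo, A. Wigderson. Randomness vs. time: de-randomization under a uniform assumption. *FOCS*, 1998.

[KCVY22] G. Kahanamoku-Meyer, S. Choi, U. Vazirani, N. Yao. Classically verifiable quantum advantage from a computational Bell test. *Nature Physics*, 2022.

[MA26] I. Merkulov, N. Avidan. Cryptographic characterization of randomness certification. arXiv:2612.17642.

[MSY25] T. Morimae, Y. Shirakawa, T. Yamakawa. Cryptographic characterization of quantum advantage. *STOC*, 2025.

[MY23] T. Morimae, T. Yamakawa. Proofs of quantumness from trapdoor permutations. *ITCS*, 2023.

[MY24] T. Morimae, T. Yamakawa. Quantum advantage from one-way functions. *CRYPTO*, 2024.

[NOVY98] M. Naor, R. Ostrovsky, R. Venkatesan, M. Yung. Perfect zero-knowledge arguments for NP using any one-way permutation. *J. Cryptology*, 1998.

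[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[VdN11] M. Van den Nest. Simulating quantum computers with probabilistic methods. *Quantum Information and Computation*, 2011.

[YZ24] T. Yamakawa, M. Zhandry. Verifiable quantum advantage without structure. *J. ACM*, 2024.

## A Proof of Lemma 2.4

Pad the output length $\ell$ to a power of two. Let $\delta$ be the largest power of two with $\delta\le\epsilon/(2\ell)$.

Define $F(i,r)$ to be $i$ together with the first $i-1$ bits of $S(1^n,1^t;r)$. Pad the input so that its length is at least $n+t$, is polynomial in $n+t$, and encodes $(n,t)$. Theorem 2.3 gives an inverter with error $\delta$, for all large $n$ and all $t$.

Given a prefix, predict the next bit by inverting $F$ and reading bit $i$ of the resulting sample. The probability of predicting 1 differs from the true conditional probability by at most $\delta$, on average over $i$ and the prefix.

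Hardwire $\delta^{-2}$ independent coin strings for this predictor, and let the model output the fraction of them that predict 1. For each prefix, this adds an expected error of at most $\delta$. By (1), $\mathbb E\,\Delta(M,S)\le2\ell\delta\le\epsilon$. ∎

## B Proof of Lemma 4.2

In each round that starts from $V_k$ with $k>d$, $\mathsf{Steer}(y)$ tries up to $2N$ independent functions $h$. It keeps the first one for which the prover's answer $a(h)$ equals $h(y)$, and fails if there is none. It plays the remaining rounds as the real verifier does.

Let $s$ be the probability on the right-hand side of the lemma. If $N\le d$, then $s=2^{1-N}\Pr[\tau\in\mathcal G]$, and the lemma holds. Assume that $N>d$.

**Steering is nearly unbiased.** Fix the transcript up to $V_k$. For $y\in V_k$, let $c(y)=\mathbb E_h(-1)^{a(h)+h(y)}$. For uniform $y\in V_k$,

$$\mathbb E_y\,c(y)^2\le\Pr_{h,h'}[h+h'\text{ is constant}]=\frac1{2^k-1}.$$

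Suppose that we choose $h$ uniformly, and then choose $y$ uniformly in $V_{k-1}$. Then $y$ has density $1+c(y)$ on $V_k$. Given $y$, the function $h$ is uniform subject to $a(h)=h(y)$.

This experiment differs from one steering step on a uniform $y\in V_k$ by at most $\frac12\mathbb E|c|$ plus the failure probability. The failure probability is at most $\Pr[|c|>1/2]+(3/4)^{2N}$. The total is at most

$$\tfrac52(2^k-1)^{-1/2}+(3/4)^{2N}\le5\cdot2^{-k/2}.$$

Now sum over $k>d$. The steered transcript up to $V_d$, together with $y$, is within distance $13\cdot2^{-d/2}$ of a real transcript together with a uniform point of $V_d$.

**Both final points rarely lie in a sparse set.** Fix $V_d$ and a subset $T$ of density $\delta$. In a real continuation, let $n_k=|T\cap V_k|$.

The signs $(-1)^{h(y)}$ at distinct points have nonpositive correlation. So, whatever the prover answers, $\mathbb E[n_{k-1}\mid V_k]\le(n_k+\sqrt{n_k})/2$. By Jensen's inequality,

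$$\sqrt{\mathbb En_{k-1}}\le\big(\sqrt{\mathbb En_k}+\tfrac12\big)/\sqrt2.$$

Induction gives $\sqrt{\mathbb En_k}\le\sqrt{\delta2^k}+1.21$, and hence $\mathbb En_k\le2\delta2^k+3$.

By (3) and a union bound over pairs,

$$\Pr[V_1\subseteq T\mid V_k]\le\min(1,n_k^22^{-k})\le n_k2^{-k/2}.$$

Taking $k=d/2$ gives

$$\Pr[V_1\subseteq T]\le2\delta\,2^{d/4}+3\cdot2^{-d/4}.\tag{5}$$

**Conclusion.** For each transcript up to $V_d$, let $T$ be the set of $y\in V_d$ such that a real continuation satisfies $\tau\in\mathcal G$ and $y\in V_1$ with probability at least $4^{-d}$. Let $\bar\delta$ be the mean density of $T$ in a real execution. The first step gives

$$s\ge4^{-d}\big(\bar\delta-13\cdot2^{-d/2}\big).$$

By a union bound over $V_d\setminus T$, the event that $\tau\in\mathcal G$ and $V_1\not\subseteq T$ has probability at most $2^{-d}$. Combining this with (5),

$$\Pr[\tau\in\mathcal G]\le2^{-d}+2\cdot2^{d/4}\big(4^ds+13\cdot2^{-d/2}\big)+3\cdot2^{-d/4}\le30\cdot2^{-d/4}+8^ds.\qquad∎$$

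## C Proof of Lemma 5.2

We may assume that $\eta\le1$. For vectors bounded entrywise by $2B\omega$, we have $\langle a,b\rangle=\mathbb E_{x\leftarrow w}[a(x)b(x)/w(x)]$, and the sampled quantity is bounded by $8B^2$. We can therefore estimate inner products and norms to any inverse-polynomial accuracy, with exponentially small failure probability.

Start from $\phi=0$, and repeat the following at most $\lceil64/\eta^2\rceil+1$ times.

1. Draw $\mathrm{poly}(n/\eta)$ dictionary vectors $a$, and estimate each $\langle a,\xi-\phi\rangle$ to within $\eta/8$. If every estimate has absolute value below $3\eta/8$, stop.
2. Otherwise take a vector $a$ whose estimate has absolute value at least $3\eta/8$. Negate it if needed, so that $\langle a,\xi-\phi\rangle\ge\eta/4$. Replace $\phi$ by $\phi+(\eta/8)a$.
3. Clip each entry $\phi(x)$ to the interval $[-B\omega(x),B\omega(x)]$.
4. Compute $\nu$ with $\|\phi\|\le\nu\le\|\phi\|+\eta^2/200$, and divide $\phi$ by $\max(1,\nu)$.

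Output $\phi$.

Assume that all estimates are accurate. Then $\phi\in\mathcal C$ after every iteration. We track $\|\xi-\phi\|^2$, which starts at a value of at most 1.

Since $\|a\|^2\le2$, step 2 decreases it by at least $\eta^2/16-\eta^2/32=\eta^2/32$. Step 3 is the projection onto a convex set that contains $\xi$, so it does not increase the distance. Step 4 is within $\eta^2/200$ of the projection onto the unit ball, so it adds at most $3\eta^2/200<\eta^2/64$. Each full iteration thus gains at least $\eta^2/64$, and the algorithm stops in step 1.

At the start of each iteration, $|\langle a,\xi-\phi\rangle|\le\sqrt2$. If its mean over the dictionary exceeded $\eta$, it would be at least $\eta/2$ with probability at least $\eta/3$. Step 1 would then stop only with exponentially small probability. So the output satisfies the required bound.

The output circuit stores $O(\eta^{-2})$ dictionary vectors, signs and scaling factors, and replays steps 2–4 on the requested entry. It contains no copy of the circuit for $\xi$. ∎
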